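# A function-value proof of the $O(1/n)$ ergodic rate of the Douglas–Rachford alternating direction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved an ergodic $O(1/n)$ bound on the primal-dual gap of the alternating direction method for two-block convex programs with linear constraints, allowing a positive semidefinite proximal term in the first subproblem. This note gives a simpler proof of their theorem, with the same average and the same constant. As in their work, the subproblems are assumed to have solutions. The proof uses one completed square and the quadratic growth of each subproblem at its minimizer. The three steps of an iteration give one relation each, and these relations add up to the required estimate. No first-order optimality conditions, block-matrix calculations, or estimates of cross terms are needed.

**Key words.** alternating direction method, ergodic convergence rate, augmented Lagrangian, split inexact Uzawa method, convex programming

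## 1. Introduction

The alternating direction method (ADM) of Glowinski and Marrocco [9] and Gabay and Mercier [8] is a standard splitting method for convex programming; see [3] for a survey. It applies to the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $\theta_1:\mathbb R^{n_1}\to\mathbb R$ and $\theta_2:\mathbb R^{n_2}\to\mathbb R$ are convex and possibly nonsmooth, the sets $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are closed and convex, and $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$.

Fix $\beta>0$ and a symmetric positive semidefinite matrix $G$, and write $\|z\|_S^2=z^TSz$. From an arbitrary starting point $(x^0,y^0,\lambda^0)$, the scheme under study computes

$$x^{k+1}\in\arg\min_{x\in\mathcal X}\Big\{\theta_1(x)+\frac\beta2\Big\|Ax+By^k-b-\frac1\beta\lambda^k\Big\|^2+\frac12\|x-x^k\|_G^2\Big\}, \tag{1.2a}$$

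$$y^{k+1}\in\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)+\frac\beta2\Big\|Ax^{k+1}+By-b-\frac1\beta\lambda^k\Big\|^2\Big\}, \tag{1.2b}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b). \tag{1.2c}$$

We assume throughout that these minima are attained; any minimizers may be chosen. The choice $G=0$ gives the classical ADM. The choice $G=\tau I-\beta A^TA$ with $\tau>\beta\|A^TA\|$ gives the split inexact Uzawa method [16].

Monteiro and Svaiter [12] obtained an ergodic $O(1/n)$ rate for the classical ADM under additional assumptions. He and Yuan [10, Theorem 4.1] proved such a rate for the whole scheme (1.2), with no rank condition on $A$ or $B$. They assemble the optimality conditions of the subproblems into a variational inequality, factor its nonsymmetric matrix, apply a four-point identity, and check the sign of the remaining quadratic form. Versions with proximal terms in both subproblems appear in [1, 15] and [2, Chapter 15]. The proofs in [1, 2] also start from optimality conditions and then dispose of a cross term caused by the alternation.

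The shortest treatment we know is that of Lu and Yang [11]; see also [4]. They place the multiplier update between the two minimizations and rewrite the subgradient inclusions as a proximal point step with a semidefinite block matrix. The subgradient inequality and a three-point identity then give the rate. The cross term is absorbed into their seminorm, which couples the multiplier to one primal block. Their ADM bound is stated for $G=0$, and its average and seminorm differ from those in [10].

The aim of this note is to prove the exact statement of [10] by an argument in which the cross term never arises. The augmented Lagrangian can be expressed through the ordinary Lagrangian at *any* multiplier. We use this freedom to evaluate the two sides of the minimality inequality for (1.2b) with two different multipliers. The theorem then comes from comparing function values, one variable at a time.

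The ingredients are classical. The completed square in Lemma 3.1 underlies Rockafellar's proximal interpretation of the method of multipliers [13]. Lemma 2.1 is the familiar three-point property of proximal minimization; cf. [5]. Primal steps that are proximal steps for the Lagrangian at a predicted multiplier appear in Chen and Teboulle [6]. Closest in spirit is the work of Sabach and Teboulle [14], who combine an inequality for the augmented Lagrangian at feasible comparison points with an identity equivalent to (3.7) below. The auxiliary sequence, the one-step estimate, and the final averaging are those of [10]. Our contribution is the derivation of that estimate in Section 3, which we have not seen elsewhere. All facts used in the proof are proved below.

## 2. Preliminaries

This section expresses the accuracy measure of [10] through the Lagrangian and records the one fact about minimizers that we need.

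Let $u=(x,y)$, $w=(x,y,\lambda)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$, and $\theta(u)=\theta_1(x)+\theta_2(y)$. Define

$$L(u,\lambda)=L(x,y,\lambda)=\theta(u)-\lambda^T(Ax+By-b),\qquad F(w)=\begin{pmatrix}-A^T\lambda\\-B^T\lambda\\Ax+By-b\end{pmatrix}.$$

Since $(\tilde w-w)^TF(w)=\tilde\lambda^T(Ax+By-b)-\lambda^T(A\tilde x+B\tilde y-b)$, the quantity estimated in [10] is

$$\theta(\tilde u)-\theta(u)+(\tilde w-w)^TF(w)=L(\tilde u,\lambda)-L(u,\tilde\lambda). \tag{2.1}$$

It is a convex function of $\tilde w$. A point $\tilde w\in\Omega$ is a saddle point of $L$ exactly when (2.1) is nonpositive for every $w\in\Omega$.

**Lemma 2.1.** *Let $\varphi$ be the sum of a convex function and a quadratic function with positive semidefinite Hessian $S$. If $z^+$ minimizes $\varphi$ over a convex set $\mathcal Z$, then*

$$\varphi(z^+)+\frac12\|z-z^+\|_S^2\le\varphi(z)\qquad\forall z\in\mathcal Z. \tag{2.2}$$

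*Proof.* For $0<t<1$,

$$\varphi(z^+)\le\varphi\big((1-t)z^++tz\big)\le(1-t)\varphi(z^+)+t\varphi(z)-\frac{t(1-t)}2\|z-z^+\|_S^2 .$$

Subtract $(1-t)\varphi(z^+)$, divide by $t$, and let $t\to0$. $\square$

## 3. Some properties of one iteration

As in [10], we use the seminorm

$$\|w\|_H^2=\|x\|_G^2+\beta\|By\|^2+\frac1\beta\|\lambda\|^2 \tag{3.1}$$

and the auxiliary points

$$\tilde w^k=(\tilde u^k,\tilde\lambda^k),\qquad \tilde u^k=(x^{k+1},y^{k+1}),\qquad \tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b). \tag{3.2}$$

Fix $k\ge0$, and let

$$\Phi(x,y)=L(x,y,\lambda^k)+\frac\beta2\|Ax+By-b\|^2 \tag{3.3}$$

be the augmented Lagrangian. Up to additive constants, the objective of (1.2a) is $\Phi(\cdot,y^k)+\frac12\|\cdot-x^k\|_G^2$, and that of (1.2b) is $\Phi(x^{k+1},\cdot)$. The first lemma changes the multiplier in $\Phi$.

**Lemma 3.1.** *For all $x$, $y$ and every $\mu\in\mathbb R^m$,*

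$$\Phi(x,y)=L(x,y,\mu)+\frac1{2\beta}\|\lambda^k-\beta(Ax+By-b)-\mu\|^2-\frac1{2\beta}\|\lambda^k-\mu\|^2. \tag{3.4}$$

*In particular,*

$$\Phi(x,y)=L(x,y,\tilde\lambda^k)+\frac\beta2\|A(x-x^{k+1})+B(y-y^k)\|^2-\frac1{2\beta}\|\lambda^k-\tilde\lambda^k\|^2. \tag{3.5}$$

*Proof.* Put $r=Ax+By-b$. The last two terms of (3.4) add up to $(\mu-\lambda^k)^Tr+\frac\beta2\|r\|^2$, and $L(x,y,\mu)+(\mu-\lambda^k)^Tr=L(x,y,\lambda^k)$. For (3.5), take $\mu=\tilde\lambda^k$ and use (3.2). $\square$

We now pass from $L(x^{k+1},y^{k+1},\lambda)$ to $L(x,y,\tilde\lambda^k)$ by taking the steps of (1.2) in reverse order. Each step supplies one of the three terms of (3.1).

**Lemma 3.2.** *For every $w\in\Omega$,*

$$L(\tilde u^k,\lambda)+\frac12\|w-w^{k+1}\|_H^2\le L(u,\tilde\lambda^k)+\frac12\|w-w^k\|_H^2. \tag{3.6}$$

*Proof.* *The $\lambda$-step.* By (1.2c), identity (3.4) at $(x^{k+1},y^{k+1})$ with $\mu=\lambda$ reads

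$$L(x^{k+1},y^{k+1},\lambda)+\frac1{2\beta}\|\lambda-\lambda^{k+1}\|^2=\Phi(x^{k+1},y^{k+1})+\frac1{2\beta}\|\lambda-\lambda^k\|^2. \tag{3.7}$$

*The $y$-step.* Apply Lemma 2.1 to (1.2b) with $S=\beta B^TB$, and then use (3.5):

$$\Phi(x^{k+1},y^{k+1})+\frac\beta2\|B(y-y^{k+1})\|^2\le\Phi(x^{k+1},y)\le L(x^{k+1},y,\tilde\lambda^k)+\frac\beta2\|B(y-y^k)\|^2. \tag{3.8}$$

*The $x$-step.* By (3.5) at $y^k$, and because $L$ is separable in $x$ and $y$, the objective of (1.2a) differs by a constant from

$$\xi\mapsto L(\xi,y,\tilde\lambda^k)+\frac\beta2\|A(\xi-x^{k+1})\|^2+\frac12\|\xi-x^k\|_G^2 .$$

Apply Lemma 2.1 with $S=\beta A^TA+G$. The term $\frac\beta2\|A(x-x^{k+1})\|^2$ appears on both sides and cancels. Dropping $\frac12\|x^{k+1}-x^k\|_G^2$ from the left leaves

$$L(x^{k+1},y,\tilde\lambda^k)+\frac12\|x-x^{k+1}\|_G^2\le L(x,y,\tilde\lambda^k)+\frac12\|x-x^k\|_G^2. \tag{3.9}$$

The sum of (3.7), (3.8), and (3.9) is (3.6). $\square$

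No cross term occurs because (3.5) expands $\Phi$ around $(x^{k+1},y^k)$, the point that the two subproblems share. We use it only with $x=x^{k+1}$ or with $y=y^k$, and in either case the mixed product in the square is zero. The two terms we discarded, $\frac1{2\beta}\|\lambda^k-\tilde\lambda^k\|^2$ and $\frac12\|x^{k+1}-x^k\|_G^2$, are exactly those discarded at the end of the matrix calculation in [10, Lemma 3.2].

## 4. The main result

Averaging (3.6) gives the theorem of He and Yuan.

**Theorem 4.1** ([10, Theorem 4.1]). *Let $\{w^k\}$ be generated by (1.2) for the convex problem (1.1), with $\beta>0$ and $G$ symmetric positive semidefinite. For an integer $n\ge0$, set*

$$\tilde w_n=(\tilde u_n,\tilde\lambda_n)=\frac1{n+1}\sum_{k=0}^n\tilde w^k, \tag{4.1}$$

*with $\tilde w^k$ as in (3.2). Then $\tilde w_n\in\Omega$ and*

$$\theta(\tilde u_n)-\theta(u)+(\tilde w_n-w)^TF(w)\le\frac1{2(n+1)}\|w-w^0\|_H^2\qquad\forall w\in\Omega. \tag{4.2}$$

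*Proof.* Every $\tilde w^k$ lies in the convex set $\Omega$, so $\tilde w_n$ does too. By (2.1), convexity in $\tilde w$, and Lemma 3.2, the left side of (4.2) is at most

$$\frac1{n+1}\sum_{k=0}^n\big(L(\tilde u^k,\lambda)-L(u,\tilde\lambda^k)\big)\le\frac{\|w-w^0\|_H^2-\|w-w^{n+1}\|_H^2}{2(n+1)}\le\frac{\|w-w^0\|_H^2}{2(n+1)}.\qquad\square$$

In particular, let $\mathcal D\subset\Omega$ be nonempty and compact, and put $d=\max_{w\in\mathcal D}\|w-w^0\|_H$. Then

$$\sup_{w\in\mathcal D}\big\{L(\tilde u_n,\lambda)-L(u,\tilde\lambda_n)\big\}\le\frac{d^2}{2(n+1)} .$$

This is the ergodic $O(1/n)$ rate for both the classical ADM and the split inexact Uzawa method. It concerns the gap (2.1); the corresponding uniform bound for the Karush–Kuhn–Tucker residual of the classical ADM is false [7].
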